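# Convergence of Superquantile Federated Learning: A Value Function Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Laguel, Pillutla, Malick and Harchaoui for inexact alternating minimization of a smoothed superquantile. The proof minimizes out the model and studies the resulting function of the scalar threshold. One inequality for this function gives both stationarity and, for convex losses, convergence to the optimal value. The remaining claims follow from tangent lines, with no subdifferential calculus and no duality theorem. The argument needs neither a minimizer nor bounded iterates, so it also closes a gap in the original treatment of the convex case.

## 1 Introduction

Federated learning [8] trains a shared model on data held by many devices. When the devices differ, a model with small average loss may serve some of them badly. The $\Delta$-FL framework of Laguel et al. [6] therefore minimizes the superquantile [11] of the device losses.

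Their main theoretical result [6, Proposition 4] concerns an algorithm that alternates between a model $w$ and a scalar threshold $\eta$. It asserts that the iterates become stationary, both for the joint objective and for the objective with $\eta$ minimized out. For convex losses, it also asserts convergence in value.

Two steps of the original proof are delicate. To pass from one notion of stationarity to the other, that proof describes the optimal thresholds (Property 9), establishes uniform level-boundedness (Lemma 10), and combines four results from [12] to compute a subdifferential (Lemma 13). In the convex case (Corollary 12), it bounds the suboptimality by the gradient norm times the distance to a minimizer, and concludes that this product vanishes. No bound on the distance is given, and the hypotheses allow unbounded iterates.

**Contributions.** This note proves the whole theorem from calculus and elementary convexity.

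(a) *One Inequality*: We minimize out $w$, which leaves a function of one real variable. A single quadratic upper bound on this function, evaluated at two points, yields stationarity and convergence in value.

(b) *Tangent Lines*: One tangent-line inequality replaces the three auxiliary results above and all use of [12]. Another replaces linear programming duality.

(c) *Weaker Hypotheses*: The objective only has to be bounded below. Its infimum need not be attained.

**Outline.** Section 2 defines the objective. Section 3 states the theorem and explains the idea of the proof. Section 4 discusses earlier work. The complete proofs are in the two appendices.

## 2 Problem Setting

Device $k\in\{1,\dots,N\}$ has a loss $F_k:\mathbb R^d\to\mathbb R$ and a weight $\alpha_k>0$, with $\sum_k\alpha_k=1$. At conformity level $\theta\in(0,1)$, the objective of [6] is
$$
F_\theta(w):=\max_{\pi\in\mathcal P_\theta}\sum_k\pi_kF_k(w),
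\qquad
\mathcal P_\theta:=\Big\{\pi\in\mathbb R^N:\ 0\le\pi_k\le\frac{\alpha_k}{\theta},\ \sum_k\pi_k=1\Big\}.
$$

**Smoothing.** Fix $\delta>0$ and put $\nu=2\delta\theta$. Let
$$
g_\nu(\rho):=\begin{cases}\nu/2,&\rho\le0,\\ \rho^2/(2\nu)+\nu/2,&0<\rho\le\nu,\\ \rho,&\rho>\nu.\end{cases}
$$
This function is convex and nondecreasing, and $g_\nu(\rho)\ge\rho_+:=\max\{\rho,0\}$. Its derivative $g_\nu'(\rho)=\min\{1,\rho_+/\nu\}$ is bounded and Lipschitz. The smoothed objectives are
$$
G(w,\eta):=\eta+\frac1\theta\sum_k\alpha_k\,g_\nu\big(F_k(w)-\eta\big),
\qquad
F_{\theta,\nu}(w):=\min_{\eta\in\mathbb R}G(w,\eta).
$$
In [6], $G$ is written $\overline F_{\theta,\nu}$. A function is called *$L$-smooth* if it has an $L$-Lipschitz gradient.

**Property 1.** *Let each $F_k$ be $B$-Lipschitz and $L$-smooth. Then $G$ is $M$-smooth for some $M>0$, the function $F_{\theta,\nu}$ is well defined and Lipschitz, and*
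$$F_\theta\le F_{\theta,\nu}\le F_\theta+\delta .$$

**Standing Assumption.** The blanket assumptions of [6, Appendix A] are that the losses are bounded below and that $G$ attains its minimum. We keep only their consequence
$$
G^\star:=\inf G>-\infty. \tag{1}
$$
Accordingly, we write $\inf$ wherever a minimum in [6] might now be unattained.

**Subdifferentials.** A vector $u$ is a *regular subgradient* of $\varphi$ at $w$ if
$$\varphi(w')\ge\varphi(w)+u^\top(w'-w)+o(\|w'-w\|).$$
For Lipschitz $\varphi$, the *Clarke subdifferential* $\partial\varphi(w)$ is the convex hull of all limits of regular subgradients at points tending to $w$. This is the definition used in [6]. Taking constant sequences shows that $\partial\varphi(w)$ contains every regular subgradient at $w$.

## 3 Algorithm and Convergence

**Meta-Algorithm.** Algorithm 1 of [6] takes a point $w_0$ and tolerances $\varepsilon_t>0$. At step $t$, it picks any
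$$\eta_t\in\operatorname*{arg\,min}_{\eta}G(w_t,\eta),$$
and then any random $w_{t+1}$ with
$$
\mathbb E\big[G(w_{t+1},\eta_t)\,\big|\,\sigma(w_t)\big]\le\inf_wG(w,\eta_t)+\varepsilon_t. \tag{2}
$$

**Proposition 2** (cf. [6, Proposition 4]). *Let each $F_k$ be $B$-Lipschitz and $L$-smooth, let (1) hold, and let $\sum_t\varepsilon_t<\infty$. Then, almost surely,*

(a) $\nabla G(w_t,\eta_t)\to0$,

(b) $\operatorname{dist}\big(0,\partial F_{\theta,\nu}(w_t)\big)\to0$.

*If the losses $F_k$ are also convex, then, almost surely,*

(c) $F_{\theta,\nu}(w_t)\to\inf F_{\theta,\nu}$,

(d) $\limsup_{t\to\infty}F_\theta(w_t)\le\inf F_\theta+\delta$.

Appendix B contains the proof. It is built on the *value function* and the *gap*
$$
V(\eta):=\inf_wG(w,\eta),
\qquad
\Delta_t:=F_{\theta,\nu}(w_t)-V(\eta_t)\ \ge0. \tag{3}
$$
The gaps are summable by telescoping. A small gap forces the gradient of $G$ to be small. In the convex case it also forces the slope of $V$ at $\eta_t$ to be small. For a convex function on the real line, vanishing slopes imply convergence to the infimum, even along an unbounded sequence.

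**Illustration.** That last implication fails in the plane, which is why (c) cannot be deduced from (a) and convexity alone. Take $N=1$ and
$$F_1(x,y)=g_1\big(\sqrt{x^2+y^2}\big)-y .$$
This loss is convex and nonnegative, and it vanishes at $(0,y)$ for all $y\ge1$. Its gradient is the projection of $(x,y)$ onto the unit disc, minus $(0,1)$, so it is $2$-Lipschitz and $1$-smooth. Since $N=1$, the functions $F_{\theta,\nu}$ and $F_1$ differ by a constant, and $\nabla G=(\nabla F_1,0)$ at the optimal threshold.

All hypotheses of [6] hold, and $w_t=(0,t+1)$ is an unbounded run of the algorithm. Moreover, along the points $(n,n^2)$ the gradient tends to $0$ while $F_1$ tends to $1/2$. By Proposition 2, these points do not form a run, but their gradients do not reveal this.

## 4 Related Work

The algorithm and the theorem are due to Laguel et al. [6], and we know of no later proof of that statement. The follow-up paper [10] proves rates for a different method, which samples clients, in the nonconvex and strongly convex cases.

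Our telescoping step and our proof of (a) rearrange the argument of [6, Proposition 11]. Comparing a block minimization with a gradient step is a standard device; see [3]. What changes here is that we retain the gap $\Delta_t$, whereas [6] immediately replaces it by the squared gradient norm. The gap carries the extra information needed for (c). Beck [2] and Both [4] give rates for exact alternating minimization of general convex objectives, but they assume a compact level set, which is not available here.

The gradient of a smoothed superquantile is known to be a weighted average of the loss gradients. This is derived in [5, Proposition 2.2] from Nesterov's smoothing theorem [9], and [7, Corollary 6] connects that smoothing with smoothing of the positive part. Our proof of (b) uses the same weights and needs neither result.

Convex functions whose stationary sequences are all minimizing were studied by Auslender and Crouzeix [1]. We claim no novelty for the fact that this property holds on the line and can fail in the plane. The new step is to apply it to $V$, through inequality (5) below.

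## 5 Conclusions

The convergence guarantee for $\Delta$-FL follows from a telescoping sum, one quadratic upper bound and two tangent-line inequalities. In the convex case, passing to the scalar threshold removes any need to control the size of the iterates.

## Appendix A. Problem Setup: Basic Properties

**Proof of Property 1.** Put $\pi_k(w,\eta):=\frac{\alpha_k}{\theta}\,g_\nu'(F_k(w)-\eta)$, which lies in $[0,\alpha_k/\theta]$. The chain rule gives
$$
\nabla_wG=\sum_k\pi_k\nabla F_k,
\qquad
\frac{\partial G}{\partial\eta}=1-\sum_k\pi_k. \tag{4}
$$
Every $\pi_k$ and every $\nabla F_k$ is bounded and Lipschitz, and hence so is $\nabla G$. Thus $G$ is Lipschitz and $M$-smooth for some $M>0$.

For fixed $w$, the derivative $\partial G/\partial\eta$ equals $1-1/\theta<0$ for very negative $\eta$ and equals $1$ for large $\eta$. So the minimum over $\eta$ is attained, and $F_{\theta,\nu}$ inherits the Lipschitz constant of $G$.

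At a minimizing $\eta$, (4) gives $\sum_k\pi_k=1$, so $\pi\in\mathcal P_\theta$. Write $\rho_k=F_k(w)-\eta$. For every $\pi'\in\mathcal P_\theta$,
$$
\pi_k'\rho_k\ \le\ \frac{\alpha_k}{\theta}\,g_\nu(\rho_k)\ \le\ \pi_k\rho_k+\alpha_k\delta .
$$
The left inequality holds because $g_\nu(\rho)\ge\rho_+$. The right one is the tangent-line bound $g_\nu(\rho)-\rho g_\nu'(\rho)\le g_\nu(0)=\delta\theta$. Summing over $k$ and adding $\eta$ gives
$$
\sum_k\pi_k'F_k(w)\ \le\ F_{\theta,\nu}(w)\ \le\ \sum_k\pi_kF_k(w)+\delta\ \le\ F_\theta(w)+\delta .
$$
It remains to maximize over $\pi'$. ∎

## Appendix B. Algorithm: Convergence Proof

**Proof of Proposition 2.** Let $V$ and $\Delta_t$ be as in (3). By (1), $V$ is finite, and $\inf V=\inf F_{\theta,\nu}=G^\star$.

*The gap vanishes.* Since $F_{\theta,\nu}(w_{t+1})\le G(w_{t+1},\eta_t)$, criterion (2) gives
$$
\mathbb E\,F_{\theta,\nu}(w_{t+1})\ \le\ \mathbb E\,V(\eta_t)+\varepsilon_t\ =\ \mathbb E\,F_{\theta,\nu}(w_t)-\mathbb E\,\Delta_t+\varepsilon_t .
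$$
These expectations are finite by induction, because $G^\star\le V(\eta_t)\le F_{\theta,\nu}(w_t)$. Summing over $t$ yields
$$\mathbb E\sum_t\Delta_t\le F_{\theta,\nu}(w_0)-G^\star+\sum_t\varepsilon_t<\infty .$$
Hence $\Delta_t\to0$ almost surely. Fix an outcome on which this holds.

*The key inequality.* By the choice of $\eta_t$, we have $\nabla G(w_t,\eta_t)=(u_t,0)$ for some $u_t\in\mathbb R^d$. Apply the smoothness bound $G(z+v)\le G(z)+\nabla G(z)^\top v+\frac M2\|v\|^2$ with $z=(w_t,\eta_t)$ and $v=(-u_t/M,\,h)$. Since $V(\eta_t+h)\le G(z+v)$ and $G(z)=V(\eta_t)+\Delta_t$, we obtain
$$
V(\eta_t+h)-V(\eta_t)+\frac{\|u_t\|^2}{2M}\ \le\ \Delta_t+\frac M2h^2
\qquad\text{for all }h\in\mathbb R. \tag{5}
$$

*Part (a).* Taking $h=0$ in (5) gives $\|u_t\|^2\le2M\Delta_t\to0$.

*Part (c).* As $g_\nu$ is convex and nondecreasing, $G$ is jointly convex. Its partial infimum $V$ is therefore a finite convex function on $\mathbb R$. Let $s_t$ be the right derivative of $V$ at $\eta_t$, so that $V(\eta_t+h)-V(\eta_t)\ge s_th$ for all $h$. Taking $h=s_t/M$ in (5) gives $s_t^2\le2M\Delta_t\to0$.

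Suppose that $V(\eta_t)\ge c$ for some $c>G^\star$ and infinitely many $t$. Pick $a$ with $V(a)<c$. Infinitely many of these $\eta_t$ lie on the same side of $a$, and by symmetry we may take it to be the right. Let $b$ be the first point to the right of $a$ at which the continuous function $V$ reaches $c$. Each of these $\eta_t$ is at least $b$, and the slopes of $V$ are nondecreasing, so
$$s_t\ \ge\ \frac{c-V(a)}{b-a}\ >\ 0 .$$
This contradicts $s_t\to0$. Hence $V(\eta_t)\to G^\star$, and $F_{\theta,\nu}(w_t)=V(\eta_t)+\Delta_t\to G^\star$.

*Part (d).* By Property 1 and (c),
$$F_\theta(w_t)\le F_{\theta,\nu}(w_t)\to\inf F_{\theta,\nu}\le\inf F_\theta+\delta .$$

*Part (b).* Here the losses need not be convex. Write $\pi_k=\pi_k(w_t,\eta_t)$. By (4), $\sum_k\pi_k=1$ and $u_t=\sum_k\pi_k\nabla F_k(w_t)$. Bounding $g_\nu$ below by its tangent at $F_k(w_t)-\eta_t$ gives, for all $(w,\eta)$,
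$$
G(w,\eta)-G(w_t,\eta_t)\ \ge\ (\eta-\eta_t)+\sum_k\pi_k\big(F_k(w)-F_k(w_t)-(\eta-\eta_t)\big).
$$
The terms in $\eta-\eta_t$ on the right cancel. Minimizing the left side over $\eta$, we get
$$
F_{\theta,\nu}(w)-F_{\theta,\nu}(w_t)\ \ge\ \sum_k\pi_k\big(F_k(w)-F_k(w_t)\big)\ =\ u_t^\top(w-w_t)+o(\|w-w_t\|).
$$
So $u_t$ is a regular subgradient of $F_{\theta,\nu}$ at $w_t$, and $\operatorname{dist}\big(0,\partial F_{\theta,\nu}(w_t)\big)\le\|u_t\|\to0$ by (a). ∎
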